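\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Short Proof of the Cost-Bandwidth Tradeoff for Functional Repair in Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is stored on $n$ nodes so that any $k$ of them can recover it. Nodes fail one at a time, and each is replaced by a newcomer that downloads data from $d\geq k$ helpers, which the code does not get to choose. The newcomer need not reproduce the lost content. Akhlaghi, Kiani and Ghanavati found the tradeoff between storage, repair bandwidth and download cost when the helpers fall into two cost classes. Their argument rests on minimum cuts in information flow graphs and on the multicast theorem of network coding.

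This paper proves the same tradeoff by elementary linear algebra. We keep a lower bound on the dimension spanned by every set of at most $k$ nodes, and show that a greedy repair preserves it. No graph, flow or network coding theorem is used. For integer parameters the resulting linear codes survive arbitrarily many repairs over every finite field with at least $\sum_{i<k}\binom{n-1}{i}$ elements. Real parameters follow by scaling and taking limits.
\end{abstract}

\section{Introduction}
A distributed storage system has to outlive its nodes. An erasure code lets any $k$ of the $n$ nodes recover a file of size $M$, but the obvious way to replace a lost node moves the whole file across the network. Dimakis et al.~\cite{dim} showed that less traffic suffices when the newcomer takes a little data from each of $d$ helpers, and they determined the tradeoff between storage and repair bandwidth. Their repair is \emph{functional}: the newcomer may store new data, provided the system remains decodable and repairable.

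Some helpers may be cheaper to reach than others. Akhlaghi, Kiani and Ghanavati~\cite{akg} therefore let the newcomer download $\beta_1$ symbols from each of $d_1$ cheap helpers and $\beta_2\leq\beta_1$ symbols from each of $d_2$ expensive ones. Their main result gives the least storage per node in this model, and states that linear codes, called generalized regenerating codes, attain it. They display the extremal flow graphs and appeal to network coding. Lower bounds on the cuts of all flow graphs with unequal downloads are worked out in~\cite{ern,wang}.

The shortest complete earlier argument that we know thus has three parts: a bound on every cut of every flow graph, the max-flow min-cut theorem, and the construction of linear multicast codes from flows. Its field grows with the number of repairs. For equal downloads, Wu~\cite{wu} removed this dependence by a path-weaving argument. Gao and Shum~\cite{gs1,gs2} recently did so with gammoids, when $d=n-1$ or when the code selects the helpers. In their codes the helpers perform no computation, a further property that is not obtained here.

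The present paper replaces all of this machinery by one observation. Suppose that, for each $i\leq k$, any $i$ nodes span at least $r_i$ dimensions. If a space contains the data of $i<k$ nodes and has dimension below $r_{i+1}$, then \emph{every} other node holds a vector outside it. Each symbol downloaded from such a node can therefore be made to raise the dimension until $r_{i+1}$ is reached, and this restores the hypothesis after a repair. The only tool needed is that a vector space over $\F_q$ is not a union of $q$ proper subspaces.

The ingredients have precedents. The closest is the work of Hollmann and Poh~\cite{hp}, who describe functional-repair codes by admissible collections of subspaces. For a family with $k=d=n-1$ and one symbol per helper, they maintain ``good'' collections whose spans have prescribed dimensions. We borrow this kind of invariant and its name. Mital et al.~\cite{mital} also use subspace invariants, which their broadcast repair scheme satisfies with high probability. Choosing coding vectors one at a time outside a list of subspaces is a standard step in network coding~\cite{lyc,jaggi}, and our converse is the usual cut-set argument. What we add is that the dimension bounds alone sustain the induction, for all $k\leq d<n$, arbitrary helpers and unequal downloads.

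Section~\ref{sec:back} gives the background. Section~\ref{sec:method} states the theorem and proves it. Sections~\ref{sec:A} and~\ref{sec:B} read off the formulas of~\cite{akg} in its two scenarios. Section~\ref{sec:num} gives examples and Section~\ref{sec:conc} concludes. The arithmetic behind the closed forms is in the Appendix.

\section{Background}\label{sec:back}
\subsection{Storage Systems and Network Coding}
The \emph{information flow graph} of~\cite{dim} records a history of repairs. Each storage node is an input vertex joined to an output vertex by an edge whose capacity is the storage $\alpha$. Each download is an edge from the helper's output to the newcomer's input, with the size of the download as capacity. Edges of infinite capacity join the source to the initial nodes, and $k$ current nodes to a data collector. In the usual approach one bounds the cuts of this graph and then obtains a code from~\cite{acly,lyc}. Here the code comes first, and the value of the minimum cut is a consequence.

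\subsection{Linear Regenerating Codes}
Let the file be $z\in\F_q^M$. A linearly coded symbol is a product $x\cdot z$ with a coding vector $x\in\F_q^M$. As in~\cite{hp}, we describe node $v$ by the span $U_v$ of its coding vectors, and put $U_A=\sum_{v\in A}U_v$ for a set $A$ of nodes, with $U_\emptyset=0$.

By sending $t$ symbols, node $v$ can deliver any subspace of $U_v$ of dimension at most $t$. A newcomer can store any subspace of dimension at most $\alpha$ of the sum of the spaces it receives. A set $A$ recovers the file when $\dim U_A=M$.

\section{Problem formulation and the greedy method}\label{sec:method}
Fix integers $d_1,d_2\geq0$ and $1\leq k\leq d=d_1+d_2<n$. A \emph{repair request} names a failed node and two disjoint sets of survivors: $d_1$ cheap helpers with quota $\beta_1$, and $d_2$ expensive helpers with quota $\beta_2\leq\beta_1$. Each helper sends its quota of symbols, computed from its own content, and the newcomer computes its $\alpha$ symbols from these. With costs $0<C_1\leq C_2$ per symbol, the repair bandwidth and the download cost are
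\[
\gamma=d_1\beta_1+d_2\beta_2,\qquad C_T=C_1d_1\beta_1+C_2d_2\beta_2 .
\]

The cost classes can be understood in two ways, and all results below hold for both. With \emph{free} classes, every request is allowed. With \emph{fixed} classes, the nodes are partitioned into $S_1$ and $S_2$, a newcomer inherits the class of the failed node, and the two helper sets are arbitrary sets of survivors of the required sizes in $S_1$ and $S_2$. In that case we assume $|S_j|>d_j$ whenever $d_j>0$, so that every node can be repaired.

A \emph{code} must let any $k$ current nodes recover a file of $M$ symbols, initially and after every sequence of requests. Its coding maps may depend on the requests made so far, but not on future ones. As in~\cite{dim,akg}, the description of these maps is not charged to storage or bandwidth.

For $0\leq i<k$, let $b_i$ be the total quota left when the $i$ largest quotas are removed:
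\begin{equation}\label{eq:b}
b_i=\begin{cases}(d_1-i)\beta_1+d_2\beta_2,& i\leq d_1,\\ (d-i)\beta_2,& i\geq d_1.\end{cases}
\end{equation}

\begin{theorem}\label{thm}
Let $M$, $\alpha$ and $\beta_1\geq\beta_2$ be nonnegative integers. If a code exists, linear or not, over an alphabet of $q\geq2$ symbols, then
\begin{equation}\label{eq:C}
M\leq C\triangleq\sum_{i=0}^{k-1}\min\{\alpha,b_i\}.
\end{equation}
Conversely, if (\ref{eq:C}) holds, then a linear code exists over every field $\F_q$ with $q\geq N\triangleq\sum_{i=0}^{k-1}\binom{n-1}{i}$.
\end{theorem}

\subsection{Proof of necessity}\label{sub:nec}
Let distinct nodes $v_1,\dots,v_k$ fail in this order. With fixed classes, take the first $\min\{k,d_1\}$ of them from $S_1$ and the others, at most $d_2$ in number, from $S_2$. In the repair of $v_{i+1}$, let the $i$ earlier newcomers be helpers, the first $\min\{i,d_1\}$ cheap and the others expensive. The remaining helpers send $b_i$ symbols in all.

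Once the contents of the first $i$ newcomers are fixed, the next one therefore has at most $q^{\min\{\alpha,b_i\}}$ possible contents. So the $k$ newcomers have at most $q^C$ joint contents. They determine the file, and hence $M\leq C$.\hfill$\blacksquare$

\subsection{Proof of achievability}\label{sub:ach}
\begin{lemma}\label{lem}
Let $X$ be a subspace of $\F_q^M$, let $\mathcal W$ be a family of at most $q$ subspaces of $\F_q^M$, and let $t\geq0$ be an integer. There is a subspace $Y\subseteq X$ with $\dim Y\leq t$ such that, for all $W\in\mathcal W$,
\[
\dim(W+Y)=\min\{\dim W+t,\ \dim(W+X)\}.
\]
\end{lemma}
\begin{IEEEproof}
Start with $Y=0$. In each of $t$ rounds, add to $Y$ a vector of $X$ that avoids every space $W+Y$ not yet containing $X$. If there is no such space, any vector of $X$ will do. Otherwise each such space contains at most $|X|/q$ vectors of $X$, including zero, so at most $1+q(|X|/q-1)<|X|$ vectors are excluded. For each $W$, either $\dim(W+Y)$ rises in all $t$ rounds, or $W+Y$ ends up equal to $W+X$.
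\end{IEEEproof}

Put $r_0=0$ and
\begin{equation}\label{eq:r}
r_{i+1}=\min\{M,\ r_i+\alpha,\ r_i+b_i\},\qquad 0\leq i<k.
\end{equation}
Then $r_k=\min\{M,C\}=M$. Call a collection of nodes, each of dimension at most $\alpha$, \emph{good} if
\[
\dim U_A\geq r_{|A|}\quad\text{for all its subsets $A$ with }|A|\leq k .
\]
Any $k$ nodes of a good collection recover the file, and a good collection stays good when a node is removed. It remains to add a node to a good collection of at most $n-1$ nodes. Below, $A$ ranges over the subsets of this collection of size less than $k$. There are at most $N\leq q$ of them.

\emph{Storing.} Suppose the new node has received a space $R$ with
\begin{equation}\label{eq:R}
\dim(U_A+R)\geq r_{|A|+1}\quad\text{for all }A.
\end{equation}
Apply Lemma~\ref{lem} to $X=R$, $t=\alpha$ and the spaces $U_A$, and let the new node store $Y$. For $|A|=i$,
\[
\dim(U_A+Y)\geq\min\{r_i+\alpha,\ r_{i+1}\}=r_{i+1},
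\]
so the enlarged collection is good. The source can supply $R=\F_q^M$, which satisfies~(\ref{eq:R}). Doing this $n$ times, starting from the empty collection, initializes the system.

\emph{Downloading.} In a repair, the $n-1$ survivors are good, and we must obtain~(\ref{eq:R}) from the helpers. Start with $R=0$ and visit the helpers in any order. At a helper $w$ with quota $t_w$, apply Lemma~\ref{lem} to $X=U_w$, $t=t_w$ and the current spaces $U_A+R$. The helper sends $Y$, and $R$ becomes $R+Y$.

Fix $A$ with $|A|=i$ and follow $\dim(U_A+R)$. It starts at $r_i$ or more and never falls. If $w\notin A$, then $A\cup\{w\}$ consists of $i+1\leq k$ survivors, so
\[
\dim(U_A+R+U_w)\geq\dim U_{A\cup\{w\}}\geq r_{i+1}.
\]
Hence the visit to $w$ either raises $\dim(U_A+R)$ by the full quota $t_w$ or leaves it at $r_{i+1}$ or more. At most $i$ helpers lie in $A$, so the quotas of the others add up to at least $b_i$. The final dimension is therefore at least $\min\{r_i+b_i,r_{i+1}\}=r_{i+1}$, which is~(\ref{eq:R}).

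Thus every repair leads from a good collection to a good collection, using only the current spaces and the current request. This proves Theorem~\ref{thm}.\hfill$\blacksquare$

\subsection{The tradeoff curve}
As usual, real parameters refer to subdividing the unit of data. A real tuple $(M,\alpha,\beta_1,\beta_2)$ is \emph{achievable} if it is a limit of positive multiples of parameter tuples of codes.

Condition (\ref{eq:C}) is closed and invariant under scaling, so it is necessary for achievability. Conversely, suppose it holds. Multiply the tuple by an integer $L$ and round every entry up. The new value of $C$ is an integer not less than $LM$, so (\ref{eq:C}) still holds and Theorem~\ref{thm} gives a linear code. Now let $L\to\infty$. The field stays the same, and for a rational tuple a single $L$ suffices, without rounding.

To solve (\ref{eq:C}) for $\alpha$, let $M,\beta_2>0$ and $\beta_1=k'\beta_2$ with $k'\geq1$. Put $h_l=b_{k-l}/\beta_2$, so that $0<h_1<\dots<h_k=d_1k'+d_2$, and define
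\begin{align*}
s_j&=h_1+\dots+h_j, &&0\leq j\leq k,\\
p_j&=s_j+(k-j)h_{j+1}, &&0\leq j<k.
\end{align*}

\begin{corollary}\label{cor}
The tuple $(M,\alpha,k'\beta_2,\beta_2)$ is achievable if and only if $\beta_2\geq M/s_k=M/p_{k-1}$ and
\begin{equation}\label{eq:amin}
\alpha\geq\alpha_{\min}\triangleq\max_{0\leq j<k}\frac{M-s_j\beta_2}{k-j},
\end{equation}
and then linear codes achieve it. The maximum is attained at $j$ when $\beta_2\in[M/p_j,\,M/p_{j-1})$, where $M/p_{-1}$ means $\infty$.
\end{corollary}

The short calculation is in the Appendix. The ends of the curve are the generalized minimum storage (GMSR) and minimum bandwidth (GMBR) points of~\cite{akg}. They lie at $\beta_2=M/(kh_1)$ and $\beta_2=M/s_k$. Since $\gamma=h_k\beta_2$,
\begin{equation}\label{eq:ends}
\begin{aligned}
(\alpha,\gamma)_{\rm GMSR}&=\Big(\frac Mk,\ \frac{Mh_k}{kh_1}\Big),\\
(\alpha,\gamma)_{\rm GMBR}&=\Big(\frac{Mh_k}{s_k},\ \frac{Mh_k}{s_k}\Big).
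\end{aligned}
\end{equation}
For $k'=1$ these are the MSR and MBR points of~\cite{dim}.

In all cost comparisons we take $d_1,d_2\geq1$. At either end, $\beta_2=M/(\lambda k'+\mu)$ with $\lambda,\mu\geq0$ independent of $k'$. The cost relative to $k'=1$ is thus
\begin{equation}\label{eq:eta}
\eta(k')=\frac{(C_1d_1k'+C_2d_2)(\lambda+\mu)}{(C_1d_1+C_2d_2)(\lambda k'+\mu)}.
\end{equation}
Its derivative has the constant sign of $C_1d_1\mu-C_2d_2\lambda$. So $\eta$ is nonincreasing exactly when
\begin{equation}\label{eq:theta}
\frac{C_2}{C_1}\geq\theta\triangleq\frac{d_1\mu}{d_2\lambda},
\end{equation}
where $\theta=\infty$ if $\lambda=0$, and its infimum is then its limit as $k'\to\infty$. The relative bandwidth $\rho(k')$ is (\ref{eq:eta}) with $C_1=C_2$. In all four cases below $\theta\geq1$, so $\rho$ is nondecreasing.

\emph{Remark.} The statement of~\cite{akg} that $C$ is the least cut over all flow graphs also follows. For integer parameters, run the code with $M=C$ along any history. The symbols crossing a cut determine what the collector sees, and hence the file, so the cut has capacity at least $C$. Scaling and continuity extend this to real parameters. Equality holds for the history of Section~\ref{sub:nec}: put on the collector's side the outputs of the $k$ newcomers, and the input of newcomer $i+1$ whenever $b_i<\alpha$.

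\section{Scenario A: $d_1\geq k$}\label{sec:A}
Only the first line of (\ref{eq:b}) is needed here. Corollary~\ref{cor} becomes
\begin{equation}\label{eq:A}
\alpha_{\min}=\begin{cases}
\frac Mk,&\beta_2\geq f(0),\\[3pt]
\frac{2M-g(i)\beta_2}{2(k-i)},&\beta_2\in[f(i),f(i-1)),
\end{cases}
\end{equation}
where $1\leq i<k$ and, as checked in the Appendix,
\begin{align*}
f(i)&=\frac{2M}{2k(d_1k'+d_2-kk')+k'(i+1)(2k-i)},\\
g(i)&=i\big(2d_1k'+2d_2-2kk'+(i+1)k'\big).
\end{align*}
The least feasible $\beta_2$ is $f(k-1)$. This is the first tradeoff of~\cite{akg}.

\subsection{GMSR compared with MSR when $d_1\geq k$}
In (\ref{eq:ends}) we have $h_1=(d_1-k+1)k'+d_2$. By (\ref{eq:theta}), a choice $k'>1$ costs no more than MSR exactly when
\[
\frac{C_2}{C_1}\geq\frac{d_1}{d_1-k+1}.
\]

\subsection{GMBR compared with MBR when $d_1\geq k$}
In (\ref{eq:ends}) we have $2s_k=k\big((2d_1-k+1)k'+2d_2\big)$. A choice $k'>1$ costs no more than MBR exactly when
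\[
\frac{C_2}{C_1}\geq\frac{2d_1}{2d_1-k+1}.
\]

\section{Scenario B: $d_1<k$}\label{sec:B}
Put $m=k-d_1-1$ and $D=2kd-k^2+k-d_1^2-d_1$. Corollary~\ref{cor} gives $\alpha_{\min}=M/k$ for $\beta_2\geq f_1(0)$. For $1\leq i\leq m$ and $\beta_2\in[f_1(i),f_1(i-1))$ it gives
\begin{equation}\label{eq:B1}
\alpha_{\min}=\frac{2M-g_1(i)\beta_2}{2(k-i)},
\end{equation}
and for $0\leq i<d_1$ and $\beta_2\in[f_2(i),f_2(i-1))$ it gives
\begin{equation}\label{eq:B2}
\alpha_{\min}=\frac{2M-\big(g_1(m)+g_2(i)\big)\beta_2}{2(d_1-i)}.
\end{equation}
Here, again by the Appendix,
\begin{align*}
f_1(i)&=\frac{2M}{2k(d-k)+(i+1)(2k-i)},\\
f_2(i)&=\frac{2M}{D+2d_1k'+ik'(2d_1-i-1)},\\
g_1(i)&=i(2d-2k+i+1),\\
g_2(i)&=(i+1)(2d_2+ik').
\end{align*}
The least feasible $\beta_2$ is $f_2(d_1-1)$. This is the second tradeoff of~\cite{akg}.

\subsection{GMSR compared with MSR when $d_1<k$}
In (\ref{eq:ends}) we now have $h_1=d-k+1$, so $\lambda=0$. Raising $k'$ increases both cost and bandwidth and leaves the storage unchanged. Equal downloads are best at this end.

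\subsection{GMBR compared with MBR when $d_1<k$}
In (\ref{eq:ends}) we have $2s_k=d_1(d_1+1)k'+D$. A choice $k'>1$ costs no more than MBR exactly when
\[
\frac{C_2}{C_1}\geq\frac{D}{d_2(d_1+1)}.
\]
By (\ref{eq:D}) in the Appendix, this threshold is at least $2$.

\section{Numerical Examples}\label{sec:num}
Take the two systems considered in~\cite{akg}, with $n=15$, $k=5$ and free classes, and let $\beta_1=2$, $\beta_2=1$. The values $b_0,\dots,b_4$ are $22,20,18,16,14$ for $(d_1,d_2)=(8,6)$, and $18,16,14,12,10$ for $(d_1,d_2)=(4,10)$. With $M=C$, the code maintains the following bounds.
\begin{center}
\begin{tabular}{cccl}
\hline
$(d_1,d_2)$&Point&$\alpha$&$r_1,\dots,r_5=M$\\
\hline
$(8,6)$&GMSR&14&14, 28, 42, 56, 70\\
$(8,6)$&interior&18&18, 36, 54, 70, 84\\
$(8,6)$&GMBR&22&22, 42, 60, 76, 90\\
$(4,10)$&GMBR&18&18, 34, 48, 60, 70\\
\hline
\end{tabular}
\end{center}

In the second row, for instance, three cheap helpers span at least $54$ dimensions. The other eleven helpers send $16$ symbols, and each symbol enlarges this span as long as its dimension is below $70$. The newcomer may keep $18\geq16$ symbols, so together with the three helpers it spans at least $70$ dimensions.

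Here $N=1471$. The field $\F_{2^{11}}$ therefore serves every row, and every other feasible integer tuple with these $n$ and $k$, for any number of repairs.

\section{Conclusion}\label{sec:conc}
The functional-repair tradeoff of~\cite{akg} follows from a count in one direction and a greedy choice of vectors in the other. The partial sums of the cut-set bound, capped at $M$, are lower bounds on dimension that can be kept through every repair, so the history of the system never has to be examined. One argument covers both scenarios, with a field size that depends only on $n$ and $k$. It inspects $N$ sets of nodes for each vector chosen, and we claim neither that this is efficient nor that the field size is the least possible.

\section{Appendix}
\emph{Proof of Corollary~\ref{cor}.} The sum in (\ref{eq:C}) is the least total obtained by choosing $\alpha$ or $b_i$ in each term. If $j$ of the $b_i$ are chosen, it is best to take the $j$ smallest. Hence
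\[
C=\min_{0\leq j\leq k}\{(k-j)\alpha+s_j\beta_2\}.
\]
So $C\geq M$ is a system of $k+1$ linear inequalities. The one with $j=k$ is $\beta_2\geq M/s_k$, and the others are~(\ref{eq:amin}).

Write $a_j$ for the $j$th fraction in~(\ref{eq:amin}). For $1\leq j<k$,
\begin{align*}
a_j-a_{j-1}&=\frac{M-p_{j-1}\beta_2}{(k-j)(k-j+1)},\\
p_j-p_{j-1}&=(k-j)(h_{j+1}-h_j)>0 .
\end{align*}
Thus, if $\beta_2\in[M/p_j,M/p_{j-1})$, the sequence $a_0,\dots,a_{k-1}$ rises up to index $j$ and does not rise afterwards.\hfill$\blacksquare$

\medskip
For the closed forms, note that if $h_l=e+lc$ for $1\leq l\leq j+1$, then
\begin{equation}\label{eq:ap}
\begin{aligned}
2s_j&=j\big(2e+(j+1)c\big),\\
2p_j&=2ke+c(j+1)(2k-j).
\end{aligned}
\end{equation}

\emph{The case $d_1\geq k$.} By (\ref{eq:b}), formula (\ref{eq:ap}) applies for all $j<k$ with $e=d_1k'+d_2-kk'$ and $c=k'$. So $2s_j=g(j)$ and $M/p_j=f(j)$, which gives~(\ref{eq:A}).

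\medskip
\emph{The case $d_1<k$.} For $j\leq m$, formula (\ref{eq:ap}) applies with $e=d-k$ and $c=1$. So $2s_j=g_1(j)$ and $M/p_j=f_1(j)$, which gives~(\ref{eq:B1}).

Next, $h_{m+1+i}=d_2+ik'$ for $0\leq i\leq d_1$. Expanding $g_1(m)=(k-d_1-1)(2d-k-d_1)\geq0$ shows that
\begin{equation}\label{eq:D}
g_1(m)+2d_2(d_1+1)=D.
\end{equation}
For $j=m+1+i$ with $-1\leq i<d_1$, we therefore have $k-j=d_1-i$ and
\begin{align*}
2s_j&=g_1(m)+g_2(i),\\
2p_j&=2s_j+2(d_1-i)\big(d_2+(i+1)k'\big)\\
&=D+k'(i+1)(2d_1-i)=2M/f_2(i).
\end{align*}
This gives~(\ref{eq:B2}). The value $i=-1$ shows that $f_2(-1)=f_1(m)$, so the two families of intervals meet.

\end{document}
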